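# NORM CONVERGENCE AND RESOLUTION-INDEPENDENT JUMP BOUNDS FOR AN ℓ1-TV DEBLURRING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating minimization algorithm of Guo, Li and Ng for ℓ1-TV image restoration is known to converge on each fixed pixel grid. In this paper, we study the same algorithm on arbitrarily fine grids and on continuous images, in every dimension $d\ge2$. For continuous images, we prove that the iterates converge to a minimizer in the $L^2$ norm if the forward operator is bounded on $L^2$ and from $L^{d/(d-1)}$ to $L^1$. This covers every convolution with a finite measure. For $d\ge3$, a counterexample shows that the exponent $d/(d-1)$ cannot be increased. For blurring operators with bounded absolute row and column sums, we prove that the iterates make at most $\exp(C\varepsilon^{-2d}\log(1/\varepsilon))$ jumps of size $\varepsilon\le1/2$. With the objective function scaled to the unit cube, $C$ does not depend on the number of pixels. It depends only on $d$, the model parameters, upper bounds for the blur, the data and the initial guess, and a lower bound for the blur of a constant image.

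**Keywords:** Alternating minimization, image restoration, total variation, ℓ1 norm, strong convergence, mesh independence

**1. Introduction.** We consider the recovery of an image $f$ from an observation $g=Hf+n$, where $H$ is a blurring operator and $n$ is non-Gaussian noise. Images are functions on $\Omega=(0,1)^d$ with $d\ge2$, so that volumes and videos are included. We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm and put $q=d/(d-1)$.

At a finite resolution $N$, the image space $X$ consists of the functions that are constant on each of the $N^d$ pixels. The total variation (TV) is

$$V(u)=N^{1-d}\sum_i|(\nabla u)_i|,$$

where $|\cdot|$ is the Euclidean norm and $(\nabla u)_i\in\mathbb R^d$ is the vector of forward differences at pixel $i$. Differences that leave the grid are set to zero. At resolution $N=\infty$, we take $X=L^2(\Omega)$ and $V(u)=|Du|(\Omega)$. In both cases $H:X\to X$ is linear and bounded. We assume $g\in X$ if $N<\infty$, and $g\in L^1(\Omega)$ if $N=\infty$.

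Guo, Li and Ng [13] restore the image by minimizing

$$\mathcal J(w,f,u)=\|Hf-w\|_2^2+\alpha_1\|f-u\|_2^2+\alpha_2\|w-g\|_1+\alpha_3V(u),\qquad \alpha_1,\alpha_2,\alpha_3>0,\tag{1.1}$$

in $f$, $w$ and $u$ in turn. For $d=2$ and $N<\infty$, the function $N^2\mathcal J$ is their objective function with TV weight $N\alpha_3$. Thus fixing the parameters in (1.1) corresponds to refining the grid on a fixed scene.

Their main result [13, Theorem 3.12] concerns one such grid. It states that the iterates converge to a stationary point if $H$ and $\nabla$ have no common nonzero null vector, that is, if $H1\ne0$. The proof passes from weak to strong convergence by finite dimensionality. It therefore gives no information about norm convergence for $N=\infty$, and no estimate that survives as $N$ grows. These are the two questions that we address.

**1.1. Convergence Results for Splitting Methods.** The algorithm is a preconditioned gradient method for a convex function, see Section 2. Several general results therefore apply to it.

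**1.1.1. Fixed Grids.** In finite dimensions, convergence to a minimizer follows from Combettes and Wajs [10], and Beck [6] proved an $O(1/k)$ rate for the objective values of alternating minimization. Liang *et al.* [17] obtained local linear convergence of forward-backward methods under nondegeneracy and restricted injectivity, with constants that depend on the instance.

The closest results to our jump bound are those of Gupta *et al.* [14] and of Böhm and Daniilidis [7]. They showed that gradient iterates are self-contracted. This bounds the length of the trajectory, and hence the number of its jumps, without nondegeneracy. However, the constant depends on the dimension of the space, which here is $N^d$. Kohlenbach *et al.* [16] gave quantitative results for Fejér monotone sequences in totally bounded sets. The sublevel sets of $\mathcal J$ are not totally bounded in $L^2$ uniformly in $N$.

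**1.1.2. Continuous Images.** In a Hilbert space, [10] gives weak convergence whenever a minimizer exists. The examples of Baillon [4] and Hundal [15] show that norm convergence can fail for convex problems, while Bruck [9] proved it for gradient flows of even convex functions. Daubechies *et al.* [11] proved norm convergence of iterative thresholding for sparsity penalties in an orthonormal basis. For general homogeneous penalties, including TV, Daubechies *et al.* [12] proved weak convergence, and norm convergence for special families of penalties.

Strict convergence in $BV$ implies convergence in $L^q$, see [18]. When $d=2$ we have $q=2$, and this fact offers a route to norm convergence, though not to a uniform estimate. When $d\ge3$ that route is closed, since a function can have unit $L^2$ norm and arbitrarily small $BV$ norm.

**1.2. Outline.** As in [13], all subproblems are solved exactly. Our first assumption is that for some $A$

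$$\|Hf\|_1\le A\|f\|_q\qquad\text{for all }f\in X.\tag{1.2}$$

It holds for every bounded $H$ when $d=2$, and for convolution with any finite measure in any dimension. Our second, stronger, assumption is that for some $R\ge1$ and all $f\in X$

$$\begin{gathered}\|Hf\|_1\le R\|f\|_1,\qquad\|Hf\|_\infty\le R\|f\|_\infty,\qquad\|H1\|_1\ge1/R,\\ \|g\|_1\le R,\qquad \|w_0\|_\infty\le R,\qquad\|u_0\|_\infty\le R,\end{gathered}\tag{1.3}$$

where $(w_0,u_0)$ is the initial guess. On a fixed grid, (1.3) holds for some $R$ exactly when the null space condition of [13] holds. For a periodic blur with a nonnegative point spread function of unit mass, the first line holds with $R=1$ at every resolution. We prove three results.

- Under (1.2), for $N=\infty$, the iterates converge in norm to a minimizer from every initial guess. No null space condition is needed (Theorem 3.7).
- Under (1.3), for every $N\le\infty$, the iterates make at most $\exp(C\varepsilon^{-2d}\log(1/\varepsilon))$ jumps of size $\varepsilon\le 1/2$, where $C$ depends only on $d,R,\alpha_1,\alpha_2,\alpha_3$ (Theorem 3.11). This contains [13, Theorem 3.12].
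- For $d\ge3$, the first result is false if $q$ in (1.2) is replaced by any larger exponent (Theorem 4.1).

The positive results rest on one balance. The part of the $k$th image that lies above a fixed intensity level has total variation bounded by a multiple of the objective gap, which is $o(1/k)$. On the other hand, $k$ iterations change the correlation with that part by at most $O(k)$ times its total variation.

Section 2 recalls the algorithm. Section 3 contains the convergence analysis, Section 4 the counterexample, and Section 5 some concluding remarks.

**2. The Iterative Algorithm.** We put $\alpha=\alpha_1$, $\kappa=\alpha_2/2$, $\beta=\alpha_3/2$ and

$$M=H^*H+\alpha I,\qquad\langle f,f'\rangle_M=\langle Mf,f'\rangle .$$

The norm $\|\cdot\|_M$ is equivalent to $\|\cdot\|_2$. For $t>0$, the truncation and the tail of a function are

$$[u]_t=\max\{-t,\min\{u,t\}\},\qquad Q_tu=u-[u]_t .$$

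Given $w_0,u_0\in X$, the algorithm of [13] performs three minimizations for $k=1,2,\dots$.

*Step 1.* Minimization in $f$ gives $f_k=M^{-1}(H^*w_{k-1}+\alpha u_{k-1})$.

*Step 2.* Minimization in $w$ gives $w_k=Wf_k$, where $Wf=Hf-[Hf-g]_\kappa$.

*Step 3.* Minimization in $u$ gives $u_k=Pf_k$, where $Pf=\operatorname{argmin}_u\{\frac\alpha2\|f-u\|_2^2+\beta V(u)\}$. Since $V$ is convex and absolutely homogeneous, $u=Pf$ if and only if

$$\alpha|\langle f-u,v\rangle|\le\beta V(v)\ \text{ for all }v\in X,\qquad\alpha\langle f-u,u\rangle=\beta V(u).\tag{2.1}$$

We now eliminate $w$ and $u$. Let $h(s)=\min_t\{\frac12(s-t)^2+\kappa|t|\}$ and $\Phi(y)=\int_\Omega h(y-g)$. Then $h'(s)=[s]_\kappa$. The function $\Phi$ is convex and $\kappa$-Lipschitz on $L^1$, and

$$\kappa\|y-g\|_1-\kappa^2/2\le\Phi(y)\le\kappa\|y-g\|_1 .\tag{2.2}$$

Define

$$E(f)=\tfrac12\min_{w,u}\mathcal J(w,f,u)=\Phi(Hf)+\tfrac\alpha2\|f-Pf\|_2^2+\beta V(Pf).$$

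The minimizers of $\mathcal J$ are the triples $(Wf,f,Pf)$ in which $f$ minimizes $E$. By the differentiability of Moreau envelopes [5], $E$ is convex and continuously differentiable, with

$$\nabla E(f)=H^*[Hf-g]_\kappa+\alpha(f-Pf).\tag{2.3}$$

The three steps therefore read

$$f_{k+1}=Tf_k,\qquad Tf=M^{-1}(H^*Wf+\alpha Pf)=f-M^{-1}\nabla E(f).\tag{2.4}$$

**3. The Convergence Analysis.** We use the following classical facts, in which $\bar u$ denotes the mean of $u$.

THEOREM 3.1. [2, Chapter 3] *The functional $|Du|(\Omega)$ is lower semicontinuous on $L^1(\Omega)$, and $BV(\Omega)$ embeds compactly in $L^1(\Omega)$. Every $u\in BV(\Omega)$ satisfies the Poincaré inequality $\|u-\bar u\|_q\le C(d)|Du|(\Omega)$ and the coarea formula $|Du|(\Omega)=\int_{\mathbb R}\operatorname{Per}(\{u>s\};\Omega)\,ds$.*

On a grid we have $|Du|(\Omega)\le\sqrt d\,V(u)$. Hence there is a constant $C_d$, independent of $N\le\infty$, such that

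$$\|u-\bar u\|_q\le C_dV(u),\qquad\text{and}\qquad\|c\|_q\le C_dV(c)\ \text{ if }|\{c\ne0\}|\le\tfrac12 .\tag{3.1}$$

The second inequality follows from the Poincaré inequality because $2^{-1/q}|\bar c|\le\|c-\bar c\|_q$.

The first lemma is standard for gradient methods. Part (c) is the self-contractedness of [7, 14].

LEMMA 3.2. *For all $f,f'\in X$,*

$$\|Tf-Tf'\|_M^2\le\|Wf-Wf'\|_2^2+\alpha\|Pf-Pf'\|_2^2\le\|f-f'\|_M^2.\tag{3.2}$$

*If $f^*$ minimizes $E$ and $\delta_k=E(f_k)-E(f^*)$, then*

(a) $\|f_{k+1}-f_k\|_M^2\le2(\delta_k-\delta_{k+1})$;

(b) *$\|f_k-f^*\|_M$ is nonincreasing, $\sum_{k\ge2}\delta_k\le\frac12\|f_1-f^*\|_M^2$, and $k\delta_k\to0$;*

(c) *$\|f_k-f_l\|_M\le\|f_j-f_l\|_M$ whenever $j\le k\le l$.*

*Proof.* The Cauchy-Schwarz inequality gives $\langle H^*w+\alpha u,v\rangle\le(\|w\|_2^2+\alpha\|u\|_2^2)^{1/2}\|v\|_M$, which yields the first inequality in (3.2). The second holds because $P$ and $y\mapsto y-[y-g]_\kappa$ are non-expansive.

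The function $\frac12\mathcal J(Wf,\cdot,Pf)$ majorizes $E$. It is quadratic with Hessian $M$, and at $f$ it has value $E(f)$ and gradient $\nabla E(f)=M(f-Tf)$. Together with the convexity of $E$, this gives, for every $z\in X$,

$$\begin{aligned}E(Tf)-E(z)&\le\langle f-Tf,Tf-z\rangle_M+\tfrac12\|Tf-f\|_M^2\\&=\tfrac12\|f-z\|_M^2-\tfrac12\|Tf-z\|_M^2 .\end{aligned}$$

Taking $f=z=f_k$ proves (a). Taking $z=f^*$ and summing proves (b), since a nonincreasing summable sequence is $o(1/k)$. Taking $z=f_l$ and $f=f_i$ for $j\le i<k$ proves (c), since $E(f_{i+1})\ge E(f_l)$. □

LEMMA 3.3. *Let $f^*$ minimize $E$, and put*

$$u^*=Pf^*,\qquad v^*=f^*-u^*,\qquad\zeta=H^*[Hf^*-g]_\kappa,\qquad F(u)=\beta V(u)+\langle\zeta,u\rangle.$$

*Then $\zeta=-\alpha v^*$, $F\ge0$ on $X$, and for all $f\in X$,*

$$F(Pf)+\tfrac\alpha2\|f-Pf-v^*\|_2^2\le E(f)-E(f^*).\tag{3.3}$$

*Proof.* The equation $\nabla E(f^*)=0$ says that $\zeta=-\alpha v^*$. By (2.1), $F\ge0$ and $F(u^*)=0$. For $u=Pf$ and $v=f-u$ we have

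$$\begin{aligned}\Phi(Hf)-\Phi(Hf^*)&\ge\langle\zeta,f-f^*\rangle,\\ \tfrac\alpha2\|v\|_2^2-\tfrac\alpha2\|v^*\|_2^2&=-\langle\zeta,v-v^*\rangle+\tfrac\alpha2\|v-v^*\|_2^2 .\end{aligned}$$

Adding these relations and the term $\beta V(u)-\beta V(u^*)$ gives (3.3). □

The next lemma bounds the correlation that $k$ iterations can build up with a function of small support. The idea of testing all earlier gradients against a late iterate comes from Bruck's argument for even functions [9]. Here $E$ need not be even, and we shall test only against the tail of the iterate.

LEMMA 3.4. *Suppose (1.2) holds. If $c\in X$, $V(c)<\infty$ and $|\{c\neq0\}|\le\frac12$, then*

$$|\langle f_k-f_1,c\rangle_M|\le(\beta+\kappa AC_d)\,k\,V(c).$$

*Proof.* By (2.3), (2.1), (1.2) and (3.1), every $f\in X$ satisfies

$$|\langle\nabla E(f),c\rangle|\le\kappa\|Hc\|_1+\beta V(c)\le(\beta+\kappa AC_d)V(c).$$

By (2.4), $M(f_k-f_1)=-\sum_{i=1}^{k-1}\nabla E(f_i)$. □

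We next estimate tails when $N=\infty$. The argument is a quantitative form of the proof by Bredies *et al.* [8] that TV minimizers are bounded.

LEMMA 3.5. *Let $N=\infty$ and $\zeta\in L^d(\Omega)$. Suppose that $F(u)=\beta V(u)+\int\zeta u$ is nonnegative on bounded functions. Then there is $\omega\in(0,\frac12]$ such that*

$$\beta V(Q_tu)\le2F(u)\qquad\text{whenever }u\in BV(\Omega)\text{ and }|\{|u|>t\}|\le\omega .$$

*Proof.* Choose $\omega$ so that $C_d\|\zeta\|_{L^d(S)}\le\beta/2$ whenever $|S|\le\omega$. The coarea formula gives $V(u)=V([u]_t)+V(Q_tu)$. Hence $F(u)=F([u]_t)+F(Q_tu)\ge F(Q_tu)$. By Hölder's inequality and (3.1), $F(Q_tu)\ge\frac\beta2V(Q_tu)$. □

For $d\ge3$ and $N=\infty$, the function $\mathcal J$ need not be coercive on $L^2$. We therefore first minimize in $L^q$, following Acar and Vogel [1].

LEMMA 3.6. *If (1.2) holds, then $E$ has a minimizer in $X$.*

*Proof.* Let $N=\infty$, and extend $H$ by density to a bounded operator from $L^q$ to $L^1$. Consider the convex lower semicontinuous function

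$$G(u,v)=\Phi(H(u+v))+\tfrac\alpha2\|v\|_2^2+\beta V(u)$$

on the reflexive space $L^q\times L^2$. Along a minimizing sequence, $\|v\|_2$, $\|u-\bar u\|_q$ and $\|H(u+v)\|_1$ are bounded, by (3.1) and (2.2). Hence $|\bar u|\,\|H1\|_1$ is bounded. If $H1\ne0$, this bounds $\bar u$. If $H1=0$, we may take $\bar u=0$. In either case $G$ has a minimizer $(u^*,v^*)$.

Let $\zeta=H^*[H(u^*+v^*)-g]_\kappa$. By (1.2) and duality, $\zeta\in L^d$. Since $\Phi$ is Gâteaux differentiable on $L^1$, optimality in $u$ shows that $u^*$ minimizes $F(u)=\beta V(u)+\int\zeta u$ on $L^q$. By homogeneity, $F\ge0=F(u^*)$. Lemma 3.5 and (3.1) now give $Q_tu^*=0$ for large $t$. Thus $u^*$ is bounded, and $f^*=u^*+v^*\in L^2$. For every $f\in L^2$,

$$E(f^*)\le G(u^*,v^*)\le G(Pf,f-Pf)=E(f).$$

For $N<\infty$, we minimize $G$ on $X\times X$ in the same way and apply the last display directly. □

THEOREM 3.7. *Let $d\ge2$, $N=\infty$ and $g\in L^1(\Omega)$. Suppose that $H$ is bounded on $L^2(\Omega)$ and satisfies (1.2). Then, for all $w_0,u_0\in L^2(\Omega)$, the iterates $(w_k,f_k,u_k)$ converge in the $L^2$ norm to a minimizer $(w_\infty,f_\infty,u_\infty)$ of $\mathcal J$, and $V(u_k)\to V(u_\infty)$.*

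*Proof.* Take $f^*$ from Lemma 3.6 and use the notation of Lemmas 3.2 and 3.3. By (1.2), $\zeta\in L^d$. By Lemma 3.2, $(u_k)$ is bounded in $L^2$. We can therefore fix $t$ such that $|\{|u_k|>t\}|\le\omega$ for all $k$, with $\omega$ from Lemma 3.5. Write

$$f_k=b_k+c_k+v_k,\qquad b_k=[u_k]_t,\quad c_k=Q_tu_k,\quad v_k=f_k-u_k .\tag{3.4}$$

By (3.3), $v_k\to v^*$ in $L^2$. Since $V(b_k)\le V(u_k)\le E(f_1)/\beta$, the sequence $(b_k)$ is bounded in $BV$ and in $L^\infty$. It is thus relatively compact in $L^2$.

Lemma 3.5 and (3.3) give $V(c_k)\le2\delta_k/\beta$, so $c_k\to0$ in $L^q$. As $(c_k)$ is bounded in $L^2$, it tends weakly to zero there. Now

$$\|c_k\|_M^2=\langle f_k-f_1,c_k\rangle_M+\langle f_1-b_k-v_k,c_k\rangle_M .\tag{3.5}$$

By Lemma 3.4, the first term on the right is $O(k\delta_k)$, which tends to zero by Lemma 3.2(b). The second term pairs a relatively compact sequence with a weakly null one, so it also tends to zero. Hence $c_k\to0$ in $L^2$.

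It follows that a subsequence of $(f_k)$ converges in norm. Its limit $f_\infty$ minimizes $E$, because $\delta_k\to0$. By Lemma 3.2(b) applied to $f_\infty$, the whole sequence converges, and by (3.2) so do $(w_k)$ and $(u_k)$. Finally, (3.3) gives $F(u_k)\to0=F(u_\infty)$, whence $V(u_k)\to V(u_\infty)$. □

We turn to estimates that are independent of $N$. Remark 1 below shows that no rate of convergence for the iterates has this property. We therefore count jumps, as is done in ergodic theory for the same reason [3].

DEFINITION 3.8. *Let $z_k=(w_k,f_k,u_k)$, with the norm of $L^2(\Omega)^3$. The number of $\varepsilon$-jumps, $\mathcal N(\varepsilon)$, is the supremum of all $K$ for which there are indices*

$$1\le k_1<l_1\le k_2<l_2\le\dots\le k_K<l_K$$

*with $\|z_{l_i}-z_{k_i}\|\ge\varepsilon$ for every $i$.*

A jump may extend over any number of iterations. Thus $(z_k)$ converges if and only if $\mathcal N(\varepsilon)<\infty$ for all $\varepsilon>0$.

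The isotropic TV on a grid does not satisfy the coarea formula used in Lemma 3.5. We replace that formula by an inequality with two truncation levels.

LEMMA 3.9. *Let $N\le\infty$, $u\in X$ with $V(u)<\infty$, and $0<t<s$. Then*

$$V(Q_su)\le\frac{8\sqrt d\,s}{s-t}\,\bigl(V(u)-V([u]_t)\bigr).$$

*Proof.* For $N=\infty$, the coarea formula gives $V(Q_su)\le V(Q_tu)=V(u)-V([u]_t)$.

For $N<\infty$, we prove the inequality at each pixel. Let $a,a',a''$ be the discrete gradients there of $u,[u]_t,Q_tu$. Then $a=a'+a''$. Corresponding components of $a'$ and $a''$ have a nonnegative product, so $|a|^2\ge|a'|^2+|a''|^2$. Also $|\nabla Q_su|\le|a''|$, because $Q_s=Q_{s-t}\circ Q_t$. The inequality is therefore clear if $a'=0$ or $\nabla Q_su=0$.

Otherwise, consider the values of $u$ at the pixel and its forward neighbours. One of them has modulus greater than $s$, and by symmetry we may assume that it is positive. Since $a'\ne0$, another is less than $t$. Hence $|a''|\ge(s-t)/2$, while $|a'|\le2\sqrt d\,t$. We obtain

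$$|a|-|a'|\ge\frac{|a''|^2}{|a''|+2|a'|}\ge\frac{|a''|}{1+8\sqrt d\,t/(s-t)}\ge\frac{s-t}{8\sqrt d\,s}\,|\nabla Q_su| .\qquad□$$

In the rest of this section we assume (1.3). The constants $C,C_1,C_2,t_*$ depend only on $d,R,\alpha_1,\alpha_2,\alpha_3$, and $C$ may change from line to line. Note that (1.2) holds with $A=R$. Duality gives $\|H^*f\|_\infty\le R\|f\|_\infty$, and interpolation gives $\|Hf\|_2\le C\|f\|_2$. The next proof uses De Giorgi's iteration.

LEMMA 3.10. *There is $t_*>0$ with the following property. Let $E(f)\le E(f_1)$, $u=Pf$ and $\delta=E(f)-\min E$. Then*

$$V(u)\le C,\qquad|\{|u|>t_*\}|\le\tfrac12,\qquad\|Q_{t_*}u\|_1\le\delta,\qquad V(Q_{t_*}u)\le C\delta .$$

*Proof.* Step 1 gives $\|f_1\|_2\le C$, and so

$$E(f_1)\le\kappa\|Hf_1-g\|_1+\tfrac\alpha2\|f_1\|_2^2\le C.$$

Therefore $V(u)$, $\|f-u\|_2$ and $\|Hf\|_1$ are at most $C$. By (3.1), $|\bar u|/R\le\|Hf\|_1+R\|f-\bar u\|_1\le C$, and hence $\|u\|_1\le C_1$. In particular, $|\{|u|>t\}|\le\frac12$ for $t\ge2C_1$.

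Put $y(t)=\|Q_tu\|_1$. Subtracting the tail from both $f$ and $u$ gives

$$\begin{aligned}\min E&\le\Phi(Hf-HQ_tu)+\tfrac\alpha2\|f-u\|_2^2+\beta V([u]_t)\\&\le E(f)+\kappa Ry(t)-\beta\bigl(V(u)-V([u]_t)\bigr).\end{aligned}$$

By Lemma 3.9,

$$V(Q_su)\le\frac{Cs}{s-t}\,(\delta+y(t)),\qquad0<t<s.\tag{3.6}$$

Moreover, $|\{|u|>s\}|\le y(t)/(s-t)$. For $s>t\ge2C_1$, Hölder's inequality and (3.1) thus give

$$y(s)\le C_d\Bigl(\frac{y(t)}{s-t}\Bigr)^{1/d}V(Q_su).$$

Let $\tau\ge2C_1$ and $y_n=y(\tau(2-2^{-n}))$. The last two inequalities yield

$$y_{n+1}\le C_2\,\tau^{-1/d}\,4^n\,y_n^{1/d}(\delta+y_n),\qquad y_0\le C_1 .$$

Fix $\tau$ so large that $2C_2(C_1/\tau)^{1/d}\le4^{-d}$. Suppose that $y(2\tau)>\delta$. Then $\delta+y_n\le2y_n$ for all $n$, and induction gives $y_n\le C_14^{-dn}$. This contradicts $y_n\ge y(2\tau)>0$.

Hence $y(2\tau)\le\delta$. We take $t_*=4\tau$ and apply (3.6) with $t=2\tau$ and $s=t_*$. □

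THEOREM 3.11. *Let $d\ge2$ and $N\le\infty$, and suppose (1.3) holds. Then the iterates converge in norm to a minimizer of $\mathcal J$, and*

$$\mathcal N(\varepsilon)\le\exp\bigl(C\varepsilon^{-2d}\log(1/\varepsilon)\bigr),\qquad0<\varepsilon\le\tfrac12,$$

*where $C$ depends only on $d,R,\alpha_1,\alpha_2,\alpha_3$.*

*Proof.* Let $f^*$ minimize $E$, and use the notation of Lemmas 3.2 and 3.3. Lemma 3.10 with $\delta=0$ gives $\|u^*\|_\infty\le t_*$. Also $\|v^*\|_\infty=\|\zeta\|_\infty/\alpha\le R\kappa/\alpha$. By Lemma 3.2(b), $\sum_k\delta_k\le C$.

We first show that the iterates stay close to a small set. Use the decomposition (3.4) with $t=t_*$. By Lemmas 3.4 and 3.10, the first term on the right of (3.5) is at most $Ck\delta_k$. Since $Mf_1=H^*w_0+\alpha u_0$, we have $\|M(f_1-b_k-v^*)\|_\infty\le C$. By (3.3), $\|v_k-v^*\|_M\le C\delta_k^{1/2}$. The second term is therefore at most $C\|c_k\|_1+C\delta_k^{1/2}\|c_k\|_M$, where $\|c_k\|_1\le\delta_k$. It follows that $\|c_k\|_M^2\le Ck\delta_k$, and so

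$$\|f_k-v^*-b_k\|_M\le C(k\delta_k)^{1/2},\qquad b_k\in\mathcal K:=\{b\in X:\|b\|_\infty\le t_*,\ V(b)\le C\}.\tag{3.7}$$

Next we partition $\mathcal K$. Let $0<\eta\le\frac12$ and $n=\lceil\eta^{-2}\rceil$. Divide $\Omega$ into $n^d$ equal cubes, and let $\Pi b$ be the function obtained by averaging $b$ on each of them. The Poincaré inequality on these cubes gives, for $b\in\mathcal K$,

$$\|b-\Pi b\|_2^2\le2t_*\|b-\Pi b\|_1\le C/n\le C\eta^2 .$$

Group the elements of $\mathcal K$ according to their averages, rounded to multiples of $\eta$. This splits $\mathcal K$ into at most $(C/\eta)^{n^d}$ classes of $M$-diameter at most $C\eta$.

Now we partition the trajectory. For $j\ge0$, let $I_j=\{2^j,\dots,2^{j+1}-1\}$ and $s_j=2^j\delta_{2^j}$. Since $\delta_k$ is nonincreasing, $\sum_js_j\le2\sum_k\delta_k\le C$.

*Case 1.* If $s_j\le\eta^2$, then $k\delta_k\le2\eta^2$ for $k\in I_j$. By (3.7), the iterates of all such blocks together fall into at most $(C/\eta)^{n^d}$ sets of $M$-diameter at most $C\eta$.

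*Case 2.* If $s_j>\eta^2$, we use Lemma 3.2(a) and the Cauchy-Schwarz inequality to get

$$\sum_{k\in I_j}\|f_{k+1}-f_k\|_M\le(2s_j)^{1/2}.$$

The iterates of this block thus fall into at most $1+(2s_j)^{1/2}/\eta\le3s_j/\eta^2$ sets of $M$-diameter at most $\eta$. All such blocks together need at most $C\eta^{-2}$ sets.

In total, $\{f_k\}$ is a union of at most $\exp(C\eta^{-2d}\log(1/\eta))$ sets of $M$-diameter at most $C\eta$.

Finally, take $K$ jumps as in Definition 3.8. For $i<i'$ we have $l_i\le k_{i'}<l_{i'}$, so Lemma 3.2(c) and (3.2) give

$$\|f_{l_i}-f_{l_{i'}}\|_M\ge\|f_{k_{i'}}-f_{l_{i'}}\|_M\ge\varepsilon/C .$$

If $\eta$ is a sufficiently small constant multiple of $\varepsilon$, each of our sets contains at most one of the points $f_{l_i}$. This proves the bound, and hence convergence. The limit is a minimizer because $\delta_k\to0$. □

REMARK 1. The jump bound cannot be replaced by a rate of convergence that is independent of $N$. Take $d=2$, $H=I$, $\alpha=\kappa=1$, $\beta=\frac14$ and $N=4(n+1)$ with $n\ge1$. Let $S$ consist of the first $n$ rows, and put

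$$\theta=\frac nN,\qquad g=6\chi_S,\qquad p=\frac{\chi_S}\theta-\frac{\chi_{S^c}}{1-\theta},\qquad f^s=s\chi_S+\frac{\beta}{1-\theta}\chi_{S^c}.$$

Summing differences along each column shows that $|\langle p,v\rangle|\le V(v)$. For $3\le s\le5$, (2.1) gives $Pf^s=f^s-\beta p$, and then (2.3) gives $\nabla E(f^s)=\chi_S/n$. Starting from $w_0=u_0=f^5$, we get $f_k=f^{5-(k-1)/(2n)}$ for $k\le4n+1$. Thus (1.3) holds with $R=5$, but $\|f_{4n+1}-f_{2n+1}\|_2=\theta^{1/2}\ge8^{-1/2}$ for every $n$.

**4. A Counterexample.** In this section, we show that the exponent in (1.2) is sharp. We make the iterates turn slowly through infinitely many orthogonal directions, which is the mechanism of Hundal's example [15]. The additional task is to produce this motion with the given objective function (1.1) and the given algorithm, by choosing only $H$ and $g$.

THEOREM 4.1. *Let $d\ge3$, $N=\infty$ and $\alpha_1,\alpha_2,\alpha_3>0$. There are $g\in L^\infty(\Omega)$ and a linear operator $H$ with the following properties.*

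(i) *$H$ is bounded from $L^s(\Omega)$ to $L^\infty(\Omega)$ for every $s>d/(d-1)$, and $H1\ne0$.*

(ii) *$\mathcal J$ has a minimizer.*

(iii) *For a nonempty open set of initial guesses in $L^2\times L^2$, neither $(f_k)$ nor $(u_k)$ converges in the $L^2$ norm.*

*Proof.* *Step 1. A cone on which TV is linear.* For $j\ge1$, choose pairwise disjoint closed balls $\bar B(x_j,2r_j)\subset\Omega$ with $r_j\le2^{-j^2}$. Put $B_j=B(x_j,r_j)$, $B_j'=B(x_j,2r_j)\setminus B_j$ and

$$\psi_j=|B_j|^{-1/2}\chi_{B_j},\qquad\sigma_j=V(\psi_j)=d|B_j|^{1/2}/r_j,$$

$$p'=-\sum_j\frac{d\,\chi_{B'_j}}{(2^d-1)r_j},\qquad p=\sum_j\sigma_j\psi_j+p' .$$

The series converge in $L^r$ for every $r<d$, and in particular in $L^2$. The functions $\psi_j$ are orthonormal and orthogonal to $p'$.

The restriction of $p$ to $B_j\cup B_j'$ is the divergence of the field that equals

$$\frac{x-x_j}{r_j}\ \text{ on }B_j,\qquad\frac{x-x_j}{r_j}\cdot\frac{(2r_j)^d-|x-x_j|^d}{(2^d-1)|x-x_j|^d}\ \text{ on }B_j',$$

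and vanishes elsewhere. These fields are Lipschitz, have disjoint compact supports, and have modulus at most one. Hence $|\langle p,v\rangle|\le V(v)$ for all $v\in L^2$. If $y$ is a finite nonnegative combination of the $\psi_j$, then $\langle p,y\rangle=V(y)$. With $\hat f=(\beta/\alpha)p$, the criterion (2.1) gives

$$P(\hat f+y)=y\qquad\text{for all such }y.\tag{4.1}$$

*Step 2. A polygonal path.* Put

$$D_j=2^{j+3}\beta^2\sigma_j^2/\kappa^2,\qquad m_j=\alpha+D_j,\qquad e_j=m_j^{-1/2}\psi_j,\qquad\xi_j=m_j^{1/2}\langle\psi_j,\cdot\rangle .$$

Let $Y$ be the set of finite sums $\sum_js_je_j$ with $s_j\ge0$ and $\sum_js_j^2\le1$. It is convex and bounded in $L^2$.

Divide the quarter circle from $e_j$ to $e_{j+1}$ into $2^{j+2}$ angles of size $\Delta_j=2^{-j-3}\pi$. Enumerate the pairs $(j,i)$ with $1\le i\le2^{j+2}$ lexicographically by $n=1,2,\dots$, and write $j=j(n)$ and $\theta_n=i\Delta_j$. Define

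$$\begin{aligned}\gamma_n&=\cos\theta_n\,e_j+\sin\theta_n\,e_{j+1},&\qquad\ell_n'&=\cos\theta_n\,\xi_j+\sin\theta_n\,\xi_{j+1},\\ a_n&=\sin\theta_n\,e_j-\cos\theta_n\,e_{j+1},&\ell_n&=\sin\theta_n\,\xi_j-\cos\theta_n\,\xi_{j+1}.\end{aligned}$$

Let $\gamma_0=e_1$, $\rho_0=1$, $\rho_n=\rho_{n-1}\cos\Delta_{j(n)}$ and $y_n=\rho_n\gamma_n\in Y$. We have

$$\rho_n\ge1-\sum_j2^{j+1}\Delta_j^2=1-\pi^2/32>\tfrac12.$$

Moreover,

$$y_{n-1}=y_n+\rho_{n-1}\sin\Delta_{j(n)}\,a_n,\quad\ell_n(a_n)=1,\quad\ell_n(y_n)=0,\quad\ell_n(y_l)\le0\ \text{ for }l\ge n.\tag{4.2}$$

The first three relations are trigonometric identities. For the last, $\ell_n(\gamma_l)$ equals $\sin(\theta_n-\theta_l)$ if $j(l)=j(n)$, equals $-\cos\theta_n\cos\theta_l$ if $j(l)=j(n)+1$, and is zero otherwise.

Choose $\eta_n\in(0,\kappa]$ so that $\eta_n\ell_n$ and $\eta_n\ell'_n$ have norm at most one on $L^1$. Then choose $\tau_n\in(0,1)$ and positive integers $K_n$, in the order $\tau_1,K_1,\tau_2,K_2,\dots$, so that

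$$\begin{gathered}\frac{4\tau_n}{\eta_n^2}\le2^{-n-1},\qquad2m_j\tau_n\le2^{-n-1}D_j\ \text{ for }j\in\{j(n),j(n)+1\},\\ \tau_n\le\frac{2^{-n-l-5}}{K_l}\ \text{ for }1\le l<n,\qquad(1-\tau_n)^{K_n}\le2^{-n-5}.\end{gathered}\tag{4.3}$$

In particular, $U_j:=2m_j\sum_{n:\,j(n)\in\{j-1,j\}}\tau_n\le D_j/2$.

*Step 3. The operator and the data.* We select disjoint measurable subsets of $\Omega$, called cells, and attach a linear functional $L$ to each. On a cell we set $Hf=L(f)$. Outside the cells we set $Hf=g=0$. There are three types of cell.

- On a *positive* cell, $g=L(\hat f)-\kappa-\sup_Y|L|$.
- On a *negative* cell, $g=L(\hat f)+\kappa+\sup_Y|L|$.
- On an *active* cell, $g=L(\hat f)+\kappa$. We use this type only when $\sup_Y|L|\le\kappa$.

For $y\in Y$, the function $[H(\hat f+y)-g]_\kappa$ equals $\kappa$, $-\kappa$ and $L(y)^+-\kappa$ on these types, respectively. We take the following cells.

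(A) For each $n$, four cells of measure $\tau_n/\eta_n^2$. Two have $L=\eta_n\ell_n$, one active and one positive. Two have $L=\eta_n\ell'_n$, one positive and one negative.

(B) For each $j$, a negative cell of measure $\mu_j=2^{-j-3}D_j/(D_j-U_j)$, with $L=\frac{\beta\sigma_j}{\kappa\mu_j}\langle\psi_j,\cdot\rangle$.

(C) One negative cell of measure $\frac14$, with $L=\frac{4\beta}\kappa\langle p',\cdot\rangle$.

Since $2^{-j-3}\le\mu_j\le2^{-j-2}$, the total measure is at most $\frac12+\frac14+\frac14$, so the cells fit in $\Omega$.

Let $s>d/(d-1)$, with conjugate exponent $s'<d$. On $L^s$, the functionals in (A) have norm at most one, and the functional in (C) is bounded. Those in (B) have norm $O(2^jr_j^{d/s'-1})$, which is bounded in $j$. Hence $H$ is bounded from $L^s$ to $L^\infty$. The case $s=2$ shows that $g\in L^\infty$, and the cells (B) show that $H1\neq0$. This proves (i).

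Summing over the cells and using $\ell_n^2+\ell_n'^2=\xi_{j(n)}^2+\xi_{j(n)+1}^2$, we find

$$\|Hf\|_2^2=\sum_j\bigl(U_j+(D_j-U_j)\bigr)\langle\psi_j,f\rangle^2+\frac{4\beta^2}{\kappa^2}\langle p',f\rangle^2 .$$

Therefore $M\psi_j=m_j\psi_j$. It follows that the $e_j$ are $M$-orthonormal and that $\ell_n=\langle a_n,\cdot\rangle_M$.

We now evaluate $\langle\nabla E(\hat f+y),v\rangle$ for $y\in Y$ by (2.3). The cells (A) contribute $\sum_n\tau_n\ell_n(y)^+\ell_n(v)$. The cells (B) and (C) contribute $-\beta\langle p,v\rangle$. By (4.1), the TV term contributes $\beta\langle p,v\rangle$. Thus

$$T(\hat f+y)=\hat f+y-\sum_n\tau_n\,\ell_n(y)^+a_n,\qquad y\in Y.\tag{4.4}$$

In particular $\nabla E(\hat f)=0$, which proves (ii).

*Step 4. The iterates follow the path.* Let $y=y_n+ta_n$ lie on the segment between $y_n$ and $y_{n-1}$, so that $y\in Y$ and $0\le t\le1$. By (4.2), $\ell_l(y)\le0$ for $l<n$, and $\ell_n(y)=t$. From (4.4) and (4.3),

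$$\bigl\|T(\hat f+y)-\bigl(\hat f+y_n+(1-\tau_n)ta_n\bigr)\bigr\|_M\le\sum_{l>n}\tau_l\le\frac{2^{-n-5}}{K_n}.$$

The point $y_n+(1-\tau_n)ta_n$ lies on the same segment, and $T$ is non-expansive by (3.2). Applying this estimate $K_n$ times therefore gives

$$\|T^{K_n}(\hat f+y_{n-1})-(\hat f+y_n)\|_M\le2^{-n-5}+(1-\tau_n)^{K_n}\le2^{-n-4}.$$

The initial guesses for which $\|f_1-\hat f-e_1\|_M<\frac1{16}$ form an open set. It contains the pair $u_0=\hat f+e_1$, $w_0=Hu_0$. For each guess in this set, non-expansiveness yields

$$\|f_{1+K_1+\dots+K_n}-\hat f-y_n\|_M<\tfrac18\qquad\text{for all }n .$$

At the end of the $j$th quarter circle, $y_n=\rho_ne_{j+1}$. These points are at mutual $M$-distance at least $2^{-1/2}$, so $(f_k)$ is not a Cauchy sequence. Since $f_k-u_k$ converges by (3.3) and Lemma 3.2(b), the sequence $(u_k)$ does not converge either. This proves (iii). □

**5. Concluding Remarks.** We have shown that the ℓ1-TV algorithm of [13] converges in norm for continuous images under (1.2), and that the exponent in this condition is sharp for $d\ge3$. In particular, among the dimensions $d\ge2$, norm convergence holds for every bounded $H$ only when $d=2$. Under (1.3), the number of jumps of any given size is bounded independently of the resolution.

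The jump bound does not say when the last jump occurs, and by Remark 1 no bound independent of $N$ can do so. We do not claim that its dependence on $\varepsilon$ is optimal. It remains open here whether a polynomial bound holds for convolution blurs, and whether a similar estimate survives when Step 3 of the algorithm is solved inexactly.
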